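# Reachable Tubes with Provably Bounded Conservatism for Probabilistic Neural Network Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive safety filter certifies an action by enclosing all future states in a tube around a nominal trajectory. Frauenknecht et al. (2026) proved that an ellipsoidal tube computed from a probabilistic ensemble is such an enclosure, but gave no bound on its size. From the same data, we construct a semidefinite tube that is valid, lies inside the ellipsoidal one, and has bounded conservatism. Over $N\ge2$ steps in dimension $d$, it lies within $1+\theta$ times *every* convex tube that is based on these data and is valid for a $\kappa$ times larger curvature, where

$$\kappa=O\big(\theta^{-2}\min\{\sqrt N\log N,\ d\log^3N\}\big).$$

Curvature here means the Lipschitz constant of the Jacobian plus a term for state-dependent noise. Neither stability nor small noise is assumed. The ellipsoidal tube admits no finite $\kappa$, and tubes that evaluate the linearization error at the worst-case radius need $\kappa\ge N/4$ when $d=N$. Achieving a constant $\kappa$ is NP-hard.

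## 1 Introduction

A safety filter is useful only if its predictions are both valid and small. An invalid tube admits unsafe actions, while an oversized tube rejects safe ones and blocks exploration. The main theorem of Frauenknecht et al. (2026) establishes validity for their filter UPSi, which linearizes a probabilistic ensemble (PE) along a nominal trajectory. It leaves open how far the tube is from the smallest one that the same information would justify.

For nonlinear dynamics, this cannot be settled by adding up one-step losses. The linearization error is quadratic in the size of the tube, so an overestimate made at one step can be squared at each later step.

We strengthen the theorem to a two-sided statement that holds despite this feedback. In particular,

- we construct a *lifted tube* that contains the robust reachable set and is contained in the UPSi tube;
- we bound its conservatism by a factor that is at most $\tilde O(\sqrt N)$ in every dimension, and polylogarithmic in $N$ in fixed dimension;
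- we show that the UPSi tube and all radius-based tubes violate this bound, and that no efficient method attains a constant factor unless P = NP.

## 2 Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\mathbb B$ for the unit ball of $\mathbb R^d$. For $P\succeq0$, let $\mathcal E(P)=P^{1/2}\mathbb B$. Sums of sets are Minkowski sums.

### 2.1 Dynamics Modeling

The environment has states $s_k\in\mathbb R^d$, actions $v_k\in\mathbb R^{n_{\mathcal A}}$, and dynamics

$$s_{k+1}=\mu(s_k,v_k)+L(s_k,v_k)\,\omega_k,\qquad |\omega_k|^2\le\epsilon, \tag{1}$$

with diagonal $L$. The PE provides a mean $\bar\mu$ and a diagonal covariance $\bar\Sigma\succ0$. Inputs $u_0,\dots,u_{N-1}$ define the nominal trajectory $z_0=s_0$, $z_{k+1}=\bar\mu(z_k,u_k)$. At $(z_k,u_k)$, the model returns state and action Jacobians $A_k,B_k$ and a covariance $\bar\Sigma_k$.

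### 2.2 Robust Reachable Sets and Ellipsoidal Tubes

Actions follow the ancillary law $v_k=u_k+K_k(s_k-z_k)$. The robust reachable set $\mathcal R_n$ consists of all states $s_n$ that (1) can produce under this law. With the Lipschitz constants $\ell$ of $\nabla\mu$ and $\ell_L$ of $L$, put

$$F_k=A_k+B_kK_k,\quad C_k=\begin{bmatrix}I\\K_k\end{bmatrix},\quad D_k=(\epsilon\bar\Sigma_k)^{1/2},\quad a=\frac\ell2,\quad b=\ell_L\sqrt\epsilon .$$

In this notation, UPSi starts from $P_0=0$ and propagates

$$P_{k+1}=\frac{F_kP_kF_k^\top}{\alpha_1}+\frac{D_k^2}{\alpha_2}+\frac{(e_k^{\max})^2I}{\alpha_3}. \tag{2}$$

Here $e_k^{\max}=a\big(\sqrt{p_k}+\sqrt{p_k'}\big)^2+b\sqrt{p_k+p_k'}$, with $p_k=\lambda_{\max}(P_k)$ and $p_k'=\lambda_{\max}(K_kP_kK_k^\top)$. The weights $\alpha_i$ sum to one and are proportional to the square roots of the traces of the numerators. Zero terms are omitted. Theorem 1 of Frauenknecht et al. (2026) states that $\mathcal R_n\subseteq z_n+\mathcal E(P_n)$.

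## 3 Related Work

Treating the Taylor remainder as an extra disturbance is standard (Althoff et al., 2008). Koller et al. (2018) and Frauenknecht et al. (2026) combine this with ellipsoidal calculus for learned models. Leeman et al. (2023) use system level synthesis, which is exact for linear systems, and bound the remainder by the squared worst-case radius in the maximum norm. Fang et al. (2026) refine the error sets in that framework and cover neural dynamics. For nonlinear systems, the guarantees in these works are enclosures.

A second approach bounds the remainder by a local sector condition and passes to matrix inequalities, as in funnel synthesis (Kim et al., 2022) and finite-horizon analysis with quadratic constraints (Seiler et al., 2019). Gram-matrix relaxations of trajectories appear in performance estimation, where a rank-one solution certifies tightness (Couthures et al., 2026). Our tube is assembled from these known ingredients. The contribution is the bound on its conservatism. We know of no earlier bound of this kind for a linearization-based nonlinear tube.

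Measuring a relaxation by the factor by which the uncertainty must be enlarged follows Ben-Tal and Nemirovski (2002). Our proof borrows the Gaussian estimate behind the $\pi/2$ theorem (Nesterov, 1998), the maximum-determinant argument of Kiefer and Wolfowitz (1960), and the dyadic decomposition of the Rademacher–Menshov inequality. It also uses the fact that convex hulls propagate exactly through convex difference inclusions (cf. Fiacchini et al., 2012). The main new tool is a rounding procedure for quadratic remainders whose loss does not compound over time (Lemmas 10–12).

## 4 Problem Setting

We use the following two assumptions, which are what the proof of the UPSi theorem takes from its consistency, unbiasedness, and regularity hypotheses. The bounds $\epsilon,\ell,\ell_L$ are taken to be positive.

**Assumption 1 (Model accuracy).** At each nominal pair $(z_k,u_k)$, we have $\mu=\bar\mu$, $\nabla\mu=[A_k\ B_k]$, and $LL^\top\preceq\bar\Sigma_k$.

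**Assumption 2 (Regularity).** The map $\mu$ is twice continuously differentiable. In the Frobenius norm, $\nabla\mu$ is $\ell$-Lipschitz and $L$ is $\ell_L$-Lipschitz.

Apart from $\ell$, recursion (2) sees only the *data* $(A_k,B_k,K_k,\bar\Sigma_k)_{k<N}$, $\epsilon$, and $\ell_L$. We compare against all tubes that these data justify, whatever their computational cost.

**Definition 1 (Sound tube).** Fix the data. Convex sets $\mathcal B_0,\dots,\mathcal B_N$ form an *$\ell'$-sound tube* if $\mathcal R_n\subseteq z_n+\mathcal B_n$ for all $n$, for every environment, model, and nominal trajectory that produce these data and satisfy Assumptions 1 and 2 with $\ell'$ in place of $\ell$.

We seek a tube, computable by convex optimization, that

(i) is $\ell$-sound;
(ii) is never larger than the UPSi tube; and
(iii) is nearly contained in every $\ell'$-sound tube, for an explicit $\ell'$.

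## 5 Lifted Reachable Tubes

Section 5.1 reduces soundness to a difference inclusion. Section 5.2 relaxes this inclusion and states the main theorem. Section 5.3 gives the consequence for safety filtering.

### 5.1 Error Dynamics

By Lemma 4, the deviation $x_k=s_k-z_k$ satisfies $x_0=0$ and

$$x_{k+1}=F_kx_k+D_kw_k+e_k,\qquad |w_k|\le1,\qquad |e_k|\le a|C_kx_k|^2+b|C_kx_k|. \tag{3}$$

Let $\mathcal M_n(a,b)$ be the convex hull of all endpoints $x_n$ of (3), and let $\mathcal M_n(a)=\mathcal M_n(a,0)$. These sets are compact, contain $0$, and increase with $a$. The sets $\mathcal M_n(\ell'/2,b)$ form an $\ell'$-sound tube. Conversely, every $\ell'$-sound tube contains $\mathcal M_n(\ell'/2)$, by Lemma 5.

### 5.2 Reachable Sets

We replace the vectors in (3) by matrices $X_k,W_k,E_k\in\mathbb R^{d\times m}$, where $m$ is arbitrary. A *solution* is a sequence with

$$X_0=0,\qquad X_{k+1}=F_kX_k+D_kW_k+E_k. \tag{4}$$

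A *lifted trajectory* of length $n$ is a solution that satisfies

$$\|W_k\|\le1,\qquad \|E_k\|\le(ar_k+b)\,\|C_kX_k\|\qquad(k<n). \tag{5}$$

The radii are defined recursively: $r_k$ is the maximum of $\|C_kX_k\|$ over lifted trajectories of length $k$. The *lifted tube* is

$$\mathcal T_n=\{X_nq:\ X\text{ a lifted trajectory of length }n,\ |q|\le1\}.$$

To compute it, let $G_k$ be the $3d\times3d$ Gram matrix of the rows of $X_k,W_k,E_k$, with diagonal blocks $G_k^x,G_k^w,G_k^e$. Then (4) and (5) become

$$\begin{gathered}G_k\succeq0,\qquad G_0^x=0,\qquad G_{k+1}^x=[F_k\ D_k\ I]\,G_k\,[F_k\ D_k\ I]^\top,\\ \operatorname{tr}G_k^w\le1,\qquad \operatorname{tr}G_k^e\le(ar_k+b)^2\operatorname{tr}(C_kG_k^xC_k^\top).\end{gathered} \tag{6}$$

By Lemma 6, $r_n^2$ is the maximum of $\operatorname{tr}(C_nG_n^xC_n^\top)$ subject to (6). Likewise, $\max_{x\in\mathcal T_n}(p^\top x)^2$ is the maximum of $p^\top G_n^xp$. Thus the tube costs one semidefinite program per step and one per queried direction, each with $O(Nd^2)$ variables.

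**Theorem 1 (Two-sided approximation of robust reachable sets).** Let Assumptions 1 and 2 hold, and let $0<\theta\le1$. With $\lambda=\min_k\lambda_{\min}(\bar\Sigma_k)^{1/2}$ and $J=1+\lfloor\log_2N\rfloor$, define

$$\bar\ell=\ell+\frac{2\ell_L^2\sqrt\epsilon}{\theta\lambda},\qquad \kappa=\frac{38\,(17+2\ln N)}{\theta^2}\,\min\{2\sqrt N,\ dJ^2\}.$$

Then, for every $n\le N$:

(i) $\mathcal R_n\subseteq z_n+\mathcal T_n$;

(ii) $\mathcal T_n\subseteq\mathcal E(P_n)$;

(iii) $\mathcal T_n\subseteq(1+\theta)\,\mathcal M_n(\kappa\bar\ell/2)\subseteq(1+\theta)\,\mathcal B_n$ for every $\kappa\bar\ell$-sound tube $\mathcal B$.

The first inclusion in (iii) also holds for $b=0$ and possibly singular $D_k$, with $\bar\ell=\ell$.

*Proof.* See Appendix A. ∎

Parts (i) and (ii) imply the UPSi theorem. In part (iii), $\kappa$ does not depend on the Jacobians, the gains, or the noise level, so the bound applies even when the sets grow doubly exponentially. We have $\bar\ell\le2\ell$ whenever $2\ell_L^2\sqrt\epsilon\le\theta\lambda\ell$.

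The factor can also be read as a margin in the noise level. Replacing $(D_k,a)$ by $(D_k/\kappa,\kappa a)$ merely rescales (3).

The proof of (iii) has two steps. Different radii $r_k$ are attained by different trajectories, so we first build a single solution that is large at all times (Lemma 9). We then turn it into a random point of $\mathcal M_k$ whose fluctuations permit the required remainders and whose mean follows the target trajectory (Lemma 12).

### 5.3 Predictive Safety Filter Formulation

For state, input, and terminal sets $\mathbb S,\mathbb A,\mathbb T$, the filter requires

$$z_k+\mathcal T_k\subseteq\mathbb S,\qquad u_k+K_k\mathcal T_k\subseteq\mathbb A\quad(k<N),\qquad z_N+\mathcal T_N\subseteq\mathbb T. \tag{7}$$

The certainty constraint of UPSi, which supports Assumption 1, can be kept unchanged. By (ii), every input sequence accepted by UPSi satisfies (7). By (iii), so does every sequence that some $\kappa\bar\ell$-sound tube certifies after enlargement by $1+\theta$. If an ellipsoid is preferred, Lemmas 6 and 8 give one between $\mathcal T_n$ and $\sqrt d\,\mathcal T_n$.

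## 6 Theoretical Evaluation

We first test earlier tubes against the guarantee of Theorem 1(iii), and then ask what any efficient method can achieve. All instances are of the form (3) with $b=0$ and diagonal $D_k\succeq0$.

### 6.1 Comparison with Earlier Tubes

Call a tube *radius-based* if $0\in\mathcal B_0$ and

$$\mathcal B_{k+1}\supseteq F_k\mathcal B_k+D_k\mathbb B+a\sup_{x\in\mathcal B_k}|C_kx|^2\,\mathbb B .$$

This class contains (2) with any weights. It also contains the recursion with exact Minkowski sums, which is the Euclidean counterpart of the tube of Leeman et al. (2023) for fixed gains.

**Proposition 2 (Separations).**

(a) For all $\kappa,c\ge1$, there is an instance with $d=N=2$ and $\mathcal E(P_2)\not\subseteq c\,\mathcal M_2(\kappa a)$.

(b) For $N\ge2$ and $0<\kappa<N/4$, there is an instance with $d=N$ in which no radius-based tube satisfies $\mathcal B_N\subseteq2\mathcal M_N(\kappa a)$.

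(c) For $N\ge2$ and $0<\kappa<\sqrt N/3$, there is an instance with $d=N$ and $\mathcal T_N\not\subseteq2\mathcal M_N(\kappa a)$.

*Proof.* See Appendix A. ∎

For $d=N$, the lifted tube therefore has factor $\tilde\Theta(\sqrt N)$, while every radius-based tube has factor $\Omega(N)$. In particular, the dimension-free bound in Theorem 1 is sharp for this tube up to one logarithm.

### 6.2 Computational Limits

**Proposition 3 (Hardness).** Consider computing, from rational data and a direction $p$, a number $h$ with

$$\max_{x\in\mathcal M_N(a)}p^\top x\ \le\ h\ \le\ 2\max_{x\in\mathcal M_N(\kappa a)}p^\top x .$$

This is NP-hard for every constant $\kappa\ge1$. For $\kappa=2^{(\log N)^{1-\nu}}$ with fixed $\nu\in(0,1)$, it has no polynomial-time algorithm unless NP has quasi-polynomial-time algorithms. Both claims hold on instances with $d\le N$.

*Proof.* See Appendix A. ∎

Under the latter hypothesis, no efficient method has a factor that is polylogarithmic in both $N$ and $d$.

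## 7 Conclusion

We strengthened the UPSi enclosure theorem by giving a smaller tube and bounding its conservatism, without stability or small-noise assumptions.

The result has limits. The constants are not optimized and are large at short horizons. The benchmark consists of tubes that use only the data of Definition 1. Methods that evaluate the model elsewhere, or exploit nominal points lying close together, can do better. State-dependent noise is charged to the curvature through $\bar\ell$, and model accuracy remains an assumption. We have not evaluated the semidefinite programs inside a running filter. The best factor attainable in polynomial time remains open.

## A Proofs

Throughout, let $\eta=\theta/3$, $\bar a=\bar\ell/2$, $\Lambda=17+2\ln N$, and $\gamma=\min\{2\sqrt N,dJ^2\}$. Placing solutions of (4) side by side gives another solution, and squared Frobenius norms add under this concatenation.

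**Lemma 4 (Error inclusion).** Under Assumptions 1 and 2, every deviation sequence satisfies (3). Every trajectory of (3) is a lifted trajectory with $m=1$.

*Proof.* The state–action deviation is $C_kx_k$. Taylor's formula with integral remainder gives
$$|\mu(s_k,v_k)-z_{k+1}-F_kx_k|\le a|C_kx_k|^2.$$
Also $|(L(s_k,v_k)-L(z_k,u_k))\omega_k|\le b|C_kx_k|$. The vector $w_k=D_k^{-1}L(z_k,u_k)\omega_k$ has norm at most one because $LL^\top\preceq\bar\Sigma_k$. This proves (3).

If the first $k$ steps satisfy (5), then $|C_kx_k|\le r_k$, so the next step satisfies (5) as well. ∎

**Lemma 5 (Realization by an environment).** For $\ell'>0$, every $\ell'$-sound tube satisfies $\mathcal B_n\supseteq\mathcal M_n(\ell'/2)$.

*Proof.* Fix a trajectory $(x_k,w_k,e_k)$ of (3) of length $N$ with parameters $(\ell'/2,0)$. Since $\mathcal B_n$ is convex, it suffices to realize this trajectory in an admissible environment. Write $e_k=c_k|C_kx_k|^2$ with $|c_k|\le\ell'/2$.

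Choose $\psi$ with $\psi(0)=\psi'(0)=0$ such that $\psi''$ is continuous, has compact support, takes values in $[0,2]$, and equals $2$ on $[0,1+\max_k|C_kx_k|]$. The Hessian of $\zeta\mapsto\psi(|\zeta|)$ has eigenvalues $\psi''(|\zeta|)$ and $\psi'(|\zeta|)/|\zeta|$, both in $[0,2]$.

For large $R$, put $z_k=(5kR,0,\dots,0)$, $u_k=0$, and $\zeta_k=(z_k,u_k)$. Fix a smooth cutoff $\chi$ with values in $[0,1]$ that equals $1$ on the unit ball and $0$ outside radius $2$. The functions $\chi_k(\zeta)=\chi((\zeta-\zeta_k)/R)$ have disjoint supports. Define

$$\begin{aligned}\mu(\zeta)&=\sum_{k<N}\chi_k(\zeta)\big(z_{k+1}+[A_k\ B_k](\zeta-\zeta_k)+c_k\psi(|\zeta-\zeta_k|)\big),\\ L(\zeta)&=I+\sum_{k<N}\chi_k(\zeta)\big(\bar\Sigma_k^{1/2}-I\big).\end{aligned}$$

For $|\zeta-\zeta_k|\le R$, the derivative of $\nabla\mu$ in a unit direction has Frobenius norm at most $2|c_k|\le\ell'$. For $R\le|\zeta-\zeta_k|\le2R$, the $k$th bracket in $\mu$ and its first two derivatives are $O(R)$, $O(1)$, and $O(1/R)$. The second derivatives of $\mu$ are therefore $O(1/R)$ there, and they vanish elsewhere. The derivative of $L$ is $O(1/R)$ everywhere. Hence Assumption 2 holds with $\ell'$ once $R$ is large.

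Let the model equal the environment. Then Assumption 1 holds and the data are the prescribed ones. For $R\ge\max_k|C_kx_k|$, the noise $\omega_k=\sqrt\epsilon\,w_k$ produces $s_k=z_k+x_k$. ∎

**Lemma 6 (Gram formulation).** The matrices $X_nX_n^\top$ of lifted trajectories are exactly the matrices $G_n^x$ allowed by (6) for $k<n$. They form a compact convex set $\mathcal G_n$, and $\mathcal T_n=\bigcup_{G\in\mathcal G_n}\mathcal E(G)$ is compact and convex.

*Proof.* A lifted trajectory satisfies (6). Conversely, suppose $X_k\in\mathbb R^{d\times3d}$ has been constructed with $X_kX_k^\top=G_k^x$. Factor $G_k=ZZ^\top$ with $Z$ square. The first $d$ rows of $Z$ have the same Gram matrix as $X_k$. After multiplying $Z$ on the right by an orthogonal matrix, they equal $X_k$. The remaining rows define $W_k$ and $E_k$, and (4) defines $X_{k+1}$.

The constraints (6) are closed and convex, and they bound each $\operatorname{tr}G_k$ by induction. Finally, $x\in\mathcal E(G)$ is equivalent to $xx^\top\preceq G$, which is a convex condition on $(x,G)$. ∎

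**Lemma 7 (Comparison with the ellipsoidal tube).** Every lifted trajectory has $X_k=P_k^{1/2}U_k$ for some $U_k$ with $\|U_k\|\le1$.

*Proof.* This holds at $k=0$. Suppose it holds at step $k$ for all lifted trajectories. Then $\|C_kX_k\|^2=\|X_k\|^2+\|K_kX_k\|^2\le p_k+p_k'$. Hence $r_k^2\le p_k+p_k'$ and $\|E_k\|\le ar_k^2+br_k\le e_k^{\max}$. Write $X_{k+1}=MV$ with

$$M=\Big[\tfrac{F_kP_k^{1/2}}{\sqrt{\alpha_1}}\ \ \tfrac{D_k}{\sqrt{\alpha_2}}\ \ \tfrac{e_k^{\max}I}{\sqrt{\alpha_3}}\Big],\qquad V=\begin{bmatrix}\sqrt{\alpha_1}\,U_k\\ \sqrt{\alpha_2}\,W_k\\ \sqrt{\alpha_3}\,E_k/e_k^{\max}\end{bmatrix},$$

omitting the blocks omitted in (2). Then $\|V\|\le1$ and $MM^\top=P_{k+1}$. The polar decomposition gives $M=P_{k+1}^{1/2}O$ with $O$ a contraction. Take $U_{k+1}=OV$. ∎

**Lemma 8 (Dominating matrix).** Every nonempty compact convex set of positive semidefinite $d\times d$ matrices contains a matrix $G^*$ such that $G\preceq d\,G^*$ for all its members $G$.

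*Proof.* Restrict to the span of all ranges, which we may assume is nonzero. On this span, a suitable average of members is positive definite. Let $G^*$ maximize the determinant there. Differentiating $\log\det$ from $G^*$ towards $G$ gives $\operatorname{tr}((G^*)^{-1}G)\le d$, which implies the claim. ∎

**Lemma 9 (One solution that is large at all times).** Let $x\in\mathcal T_n$ with $1\le n\le N$. There are a vector solution $(x_k,w_k,e_k)$ of (4) with $x_n=x$ and a matrix solution $(X_k^\circ,W_k^\circ,E_k^\circ)$ such that, for all $k<n$,

$$|w_k|,\ \|W_k^\circ\|\le1+\eta,\qquad |e_k|,\ \|E_k^\circ\|\le\gamma\bar a\,\|C_kX_k^\circ\|^2 .$$

*Proof.* We first absorb $b$. Let $\sigma=\sqrt\epsilon\lambda$, a lower bound on the eigenvalues of every $D_k$, so that $\bar a=a+b^2/(\theta\sigma)$. For $0\le y\le r_k$,

$$(ar_k+b)y\le ar_ky+\eta\sigma+\frac{b^2y^2}{4\eta\sigma}\le\eta\sigma+\bar ar_ky .$$

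We can therefore move a multiple of $E_k$ of norm at most $\eta\sigma$ into the term $D_kW_k$. Without changing its states, every lifted trajectory then satisfies

$$\|W_k\|\le1+\eta,\qquad \|E_k\|\le\bar ar_k\|C_kX_k\|\le\bar ar_k^2. \tag{8}$$

If $b=0$, no rewriting is needed and $D_k$ may be singular.

Write $x=X_nq$ with $|q|\le1$, and put $(x_k,w_k,e_k)=(X_kq,W_kq,E_kq)$. For $j<n$, let $X^{(j)}$ be a lifted trajectory attaining $r_j$, continued to length $n$ with zero inputs. We take all these trajectories in the form (8). We give two constructions of $X^\circ$ and use the one with the smaller factor.

*Factor $2\sqrt N$.* Concatenate $X/\sqrt2$ and all $X^{(j)}/\sqrt{2n}$. The squared weights sum to one. So (8) gives $\|W_k^\circ\|\le1+\eta$ and $\|E_k^\circ\|\le\bar ar_k\|C_kX_k^\circ\|$. By construction,

$$r_k\le\sqrt{2n}\,\|C_kX_k^\circ\|,\qquad \|C_kX_k\|\le\sqrt2\,\|C_kX_k^\circ\| .$$

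Hence both $|e_k|$ and $\|E_k^\circ\|$ are at most $2\sqrt N\bar a\|C_kX_k^\circ\|^2$.

*Factor $dJ^2$.* Consider a dyadic integer interval $I=[i2^j,(i+1)2^j)\subseteq[0,n)$, and let $t=(i+1)2^j$. An *$I$-solution* is a solution whose inputs vanish outside $I$ and satisfy $\|W_k\|\le1+\eta$ and $\|E_k\|\le\bar ar_k^2$ on $I$.

The matrices $X'_tX_t'^\top$ of $I$-solutions $X'$ form a convex set, by weighted concatenation. This set is compact, because it is a linear image of the compact set of admissible Gram matrices of all input rows. Let $X^I$ realize the matrix given by Lemma 8. After time $t$, all $I$-solutions evolve by the same linear maps. Therefore

$$\|C_kX_k'\|\le\sqrt d\,\|C_kX_k^I\|\qquad\text{for every $I$-solution $X'$ and } t\le k<n. \tag{9}$$

Let $X^\circ$ concatenate all $X^I/\sqrt J$. Each time lies in at most $J$ dyadic intervals, so $\|W_k^\circ\|\le1+\eta$ and $\|E_k^\circ\|\le\bar ar_k^2$.

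Now partition $[0,k)$ into at most $J$ dyadic intervals. Splitting the inputs of $X^{(k)}$ accordingly writes $X_k^{(k)}$ as a sum of states of $I$-solutions. By (9) and Cauchy–Schwarz, with the sum taken over this partition,

$$r_k\le\sqrt d\sum_I\|C_kX_k^I\|\le\sqrt d\,J\,\|C_kX_k^\circ\| .$$

Since also $|e_k|\le\bar ar_k^2$, the claim follows. ∎

For the next three lemmas, let $g,\tilde g$ be independent standard Gaussian vectors in $\mathbb R^m$. Put

$$\tau^2=\frac1{2N},\qquad \rho=\sqrt{1-\tau^2},\qquad g'=\rho g+\tau\tilde g .$$

Then $g'$ is standard Gaussian, and $\rho^{2k}\ge1/2$ for $k\le N$.

**Lemma 10 (Weighted Gaussian inequality).** For every bounded measurable real function $y=y(g)$ and every $(q_0,q)\in\mathbb R\times\mathbb R^m$,

$$\mathbb E\big[y^2\,|q_0+q^\top g'|\big]\ \ge\ \Lambda^{-1}\,\big|\mathbb E[yg]\big|^2\,\sqrt{q_0^2+|q|^2}.$$

*Proof.* Normalize so that $q_0^2+|q|^2=1$, and let $H=\mathbb E\big[|q_0+q^\top g'|\,\big|\,g\big]$. For a unit vector $p$, Cauchy–Schwarz gives

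$$\big(\mathbb E[y\,p^\top g]\big)^2\le\mathbb E[y^2H]\ \mathbb E\big[(p^\top g)^2/H\big].$$

It suffices to bound the last factor by $\Lambda$. If $q=0$, it equals $1$.

Otherwise, put $s=|q|$, $t=q^\top g/s$, and $t_0=-q_0/(\rho s)$. Given $g$, the variable $q_0+q^\top g'$ is normal with mean $\rho s(t-t_0)$ and standard deviation $\tau s$. Thus $H\ge\rho s|t-t_0|$ and $H\ge\sqrt{2/\pi}\,\tau s$. As $(1+\pi/2)^{-1/2}>0.6$, it follows that

$$H\ge0.6\,\rho s\sqrt{(t-t_0)^2+\tau^2}.$$

The normalization gives $1/(\rho s)=\sqrt{t_0^2+\rho^{-2}}\le|t-t_0|+|t|+\sqrt2$. Consequently,

$$\frac{0.6}{H}\le1+\frac{|t|+\sqrt2}{\sqrt{(t-t_0)^2+\tau^2}} .$$

Moreover, $\mathbb E[(p^\top g)^2\mid t]\le\max\{1,t^2\}$.

Let $\varphi$ be the standard normal density, and put $\Psi(t)=\max\{1,t^2\}(|t|+\sqrt2)\varphi(t)$. The bounds $\varphi\le0.4$, $t^2\varphi\le0.3$, and $|t|^3\varphi\le0.47$ give $\Psi\le1$. Also $\int\Psi\le3\sqrt{2/\pi}+2\sqrt2<5.3$. Splitting the integral at $|t-t_0|=1$ yields

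$$0.6\,\mathbb E\Big[\frac{(p^\top g)^2}{H}\Big]\le2+\int\frac{\Psi(t)\,dt}{\sqrt{(t-t_0)^2+\tau^2}}\le7.3+2\operatorname{arsinh}\frac1\tau\le7.3+\ln(18N).$$

The right side is at most $0.6\Lambda$. ∎

**Lemma 11 (Attainable moments).**

(a) Let $y=y(g)$ be a bounded random vector and $Y=\mathbb E[yg^\top]$. Suppose $\bar e\in\mathbb R^d$ and $E\in\mathbb R^{d\times m}$ satisfy $(|\bar e|^2+\|E\|^2)^{1/2}\le\|Y\|^2/\Lambda$. Then there is a random vector $e=e(g,\tilde g)$ with
$$|e|\le|y|^2,\qquad \mathbb Ee=\bar e,\qquad \mathbb E[e\,g'^\top]=E.$$

(b) If $\|W\|\le1$, there is a random vector $o=o(g')$ with $|o|\le1$, $\mathbb Eo=0$, and $\mathbb E[o\,g'^\top]=\sqrt{2/\pi}\,W$.

*Proof.* For any matrix $M$ and a standard Gaussian vector $\zeta$,

$$\mathbb E|M\zeta|\ge\sqrt{2/\pi}\,\|M\|. \tag{10}$$

Indeed, by rotation invariance we may take $M$ diagonal with entries $\sigma_i$. Cauchy–Schwarz then gives $\|M\|\,|M\zeta|\ge\sum_i\sigma_i^2|\zeta_i|$.

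(a) The set $\{e:|e|\le|y|^2\}$ is convex and weakly compact in $L^2$. Hence the attainable pairs $(\mathbb Ee,\mathbb E[eg'^\top])$ form a compact convex set. Its support function at $M=[q_0\ Q]\in\mathbb R^{d\times(1+m)}$ is $\mathbb E[|y|^2|q_0+Qg'|]$.

Let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^d$. Applying Lemma 10 to each coordinate of $y$, and then (10), gives

$$\mathbb E\big[|y|^2|q_0+Qg'|\big]=\sqrt{\tfrac\pi2}\,\mathbb E\big[|y|^2|\zeta^\top q_0+\zeta^\top Qg'|\big]\ge\sqrt{\tfrac\pi2}\,\frac{\|Y\|^2}{\Lambda}\,\mathbb E|M^\top\zeta|\ge\frac{\|Y\|^2}{\Lambda}\|M\| .$$

So the attainable set contains the ball of radius $\|Y\|^2/\Lambda$.

(b) The compact convex set $\{\mathbb E[og'^\top]:|o|\le1\}$ has support function $Q\mapsto\mathbb E|Qg'|$. By (10), it contains $\sqrt{2/\pi}\,W$. Replacing $o$ by its odd part preserves this moment and the bound $|o|\le1$, and makes the mean zero. ∎

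**Lemma 12 (Rounding).** Let $n\le N$. Suppose a vector solution and a matrix solution of (4) satisfy

$$|w_k|,\ \|W_k\|\le1,\qquad |e_k|,\ \|E_k\|\le a_1\|C_kX_k\|^2\qquad(k<n).$$

Then $(1-\eta)x_n\in\mathcal M_n(a_2)$, where $a_2=\pi\Lambda a_1/\eta^2$.

*Proof.* Write $\mathcal M_k=\mathcal M_k(a_2)$. We first note that

$$x\in\mathcal M_k,\ \ |w|\le1,\ \ |e|\le a_2|C_kx|^2\quad\Longrightarrow\quad F_kx+D_kw+e\in\mathcal M_{k+1}. \tag{11}$$

To see this, write $x=\sum_i\beta_ix^i$ as a convex combination of endpoints, and put $S=\sum_i\beta_i|C_kx^i|^2\ge|C_kx|^2$. The remainders $e^i=e\,|C_kx^i|^2/S$, taken to be zero if $S=0$, are admissible at $x^i$ and average to $e$.

Let $c=\eta\sqrt{2/\pi}$. We construct measurable maps $f_k:\mathbb R^m\to\mathcal M_k$ with

$$\mathbb Ef_k(g)=(1-\eta)x_k,\qquad \mathbb E[f_k(g)g^\top]=c\rho^kX_k. \tag{12}$$

Start with $f_0=0$. Given $f_k$, put $y=C_kf_k(g)$, which is bounded. By (12),

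$$\|\mathbb E[yg^\top]\|^2=c^2\rho^{2k}\|C_kX_k\|^2\ge\frac{\eta^2}{\pi}\|C_kX_k\|^2 .$$

By Lemma 11(a), random vectors with $|e|\le a_2|y|^2$ therefore attain every moment pair of norm at most $a_1\|C_kX_k\|^2$. Since $1-\eta+c\le1$, we can choose such an $e$ with

$$\mathbb Ee=(1-\eta)e_k,\qquad \mathbb E[eg'^\top]=c\rho^{k+1}E_k .$$

Apply Lemma 11(b) to $\rho^{k+1}W_k$, and set $w=(1-\eta)w_k+\eta o$. Then $|w|\le1$, $\mathbb Ew=(1-\eta)w_k$, and $\mathbb E[wg'^\top]=c\rho^{k+1}W_k$.

By (11), the random vector $\xi=F_kf_k(g)+D_kw+e$ lies in $\mathcal M_{k+1}$. Independence of $\tilde g$ gives $\mathbb E[f_k(g)g'^\top]=c\rho^{k+1}X_k$. Hence (4) yields

$$\mathbb E\xi=(1-\eta)x_{k+1},\qquad \mathbb E[\xi g'^\top]=c\rho^{k+1}X_{k+1}.$$

Define $f_{k+1}(g')=\mathbb E[\xi\mid g']$. After modification on a null set, it takes values in the compact convex set $\mathcal M_{k+1}$. It has the same two moments as $\xi$, and $g'$ is standard Gaussian. Thus (12) holds at step $k+1$.

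Finally, $(1-\eta)x_n=\mathbb Ef_n(g)\in\mathcal M_n$. ∎

**Proof of Theorem 1.** Part (i) follows from Lemma 4, and part (ii) from Lemma 7.

For (iii), the case $n=0$ is trivial. Otherwise, let $x\in\mathcal T_n$ and divide both solutions from Lemma 9 by $1+\eta$. They then satisfy the hypotheses of Lemma 12 with $a_1=(1+\eta)\gamma\bar a$. Since $\eta=\theta/3\le1/3$,

$$a_2\le\frac{12\pi\Lambda\gamma}{\theta^2}\,\bar a\le\kappa\bar a,\qquad \frac{1+\eta}{1-\eta}\le1+\theta .$$

Therefore $x\in(1+\theta)\mathcal M_n(\kappa\bar a)$. Lemma 5 gives the remaining inclusion. ∎

**Proof of Proposition 2.** In each case we compare the maximal last coordinate of the two sets.

(a) Take $F_k=\operatorname{diag}(0,1)$, $K_k=0$, $D_k=\operatorname{diag}(1,\delta)$, and $a=\delta/\kappa$, with $0<\delta<1$. Since $|x_1|\le1$, the last coordinate on $\mathcal M_2(\kappa a)$ is at most $3\delta$. In (2), we have $P_1=\operatorname{diag}(1,\delta^2)$, and the second step uses $\alpha_1\le\delta$. Hence $(P_2)_{22}\ge\delta$, so $\mathcal E(P_2)$ reaches $\sqrt\delta$. Choose $\delta<(3c)^{-2}$.

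(b) Take $d=N$, $A_k=I$, $B_k=0$, $K_0=0$, and $D_0=\operatorname{diag}(1,\dots,1,0)$. For $1\le k<N$, let $D_k=0$, and let $K_kx$ be $\sqrt{N-1}$ times the $k$th coordinate of $x$.

Fix $\kappa$ and let $a\to0$. Trajectories with parameter $\kappa a$ satisfy $x_k=x_1+O(a)$ uniformly for $k\ge1$, and $\sum_{k=1}^{N-1}|C_kx_1|^2\le2(N-1)$. So the last coordinate on $2\mathcal M_N(\kappa a)$ is at most

$$(4+o(1))\,\kappa a(N-1). \tag{13}$$

A radius-based tube contains the $k$th unit vector at time $k$, so its squared radius at that time is at least $N$. Its last coordinate therefore reaches $aN(N-1)$. This exceeds (13) for $\kappa<N/4$ and small $a$.

(c) In the same instance, $r_k\ge\sqrt N$ for $1\le k<N$. Take $W_0=D_0/\sqrt{N-1}$. For $k\ge1$, let $E_k$ have the single nonzero entry $a\sqrt{2N}$ in position $(N,N)$. The first $N-1$ columns of $X_k$ are constant for $k\ge1$ and give $\|C_kX_k\|^2\ge2$, so (5) holds. Thus $\mathcal T_N$ reaches $a\sqrt{2N}(N-1)$. This exceeds (13) for $\kappa<\sqrt N/3$ and small $a$. ∎

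**Proof of Proposition 3.** We use the following result of Bhaskara and Vijayaraghavan (2011). For $m\times m$ matrices $U$, approximating the operator norm $\|U\|_{\infty\to4}$ within any constant factor is NP-hard. For any fixed $\nu>0$, no polynomial-time algorithm approximates it within $2^{(\log m)^{1-\nu}}$ unless NP has quasi-polynomial-time algorithms.

Scale the rows $U_i$ so that their largest $\ell_1$ norm is $1$. Then

$$V=\|U\|_{\infty\to4}^4=\max_{w\in[-1,1]^m}\sum_i(U_iw)^4\in[1,m].$$

Round $\kappa$ up to an integer, and put $\delta=(100\kappa m)^{-3}$, $a=\delta^6$, and $N=3m$. The state is $x=(y,\xi,\zeta)\in\mathbb R^m\times\mathbb R\times\mathbb R$. Let $A_k=\operatorname{diag}(I,0,1)$, $B_k=0$, and $p^\top x=\zeta$.

In the first $m$ steps, $K_k=0$ and $D_k$ projects onto successive coordinates of $y$. The noise thus contributes an arbitrary $w\in[-1,1]^m$ to $y$. Afterwards $D_k=0$, and the steps come in $m$ pairs. The $i$th pair uses $K_kx=\delta^{-1}U_iy$ and then $K_kx=\delta^{-6}\xi$.

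*Lower bound for parameter $a$.* In the $i$th pair, choose the remainder $\delta^4(U_iw)^2$ along $\xi$, and then the remainder $\delta^2(U_iw)^4$ along $\zeta$. Both are admissible, so $h\ge\delta^2V$.

*Upper bound for parameter $\kappa a$.* Suppose the norms of all previous remainders sum to at most $\delta$. Then $|x|^2\le4m$, and $|y-w|\le\delta$ after the first $m$ steps. The remainder in each of the first $m$ steps has norm at most $4\kappa m\delta^6$. In the first step of pair $i$, its norm is at most

$$\kappa\delta^4\big((|U_iw|+\delta)^2+4m\delta^2\big)\le\kappa\delta^4\big((U_iw)^2+4\delta\big).$$

This also bounds $|\xi|$ at the next step, because $A_k$ resets $\xi$. The second remainder of the pair therefore has norm at most

$$\kappa\delta^{-6}\xi^2+4\kappa m\delta^6\le\kappa^3\delta^2\big((U_iw)^4+10\delta\big).$$

Over all steps, these bounds sum to at most $2\kappa^3\delta^2V\le\delta$. By induction, the supposition holds throughout, and so $h\le4\kappa^3\delta^2V$.

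Thus $h$ determines $\|U\|_{\infty\to4}$ within the factor $(4\kappa^3)^{1/4}$, and the instance has polynomial encoding length. Both claims follow from the cited result, applied with $\nu/2$ for the second. ∎
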